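# Staged Ranking Quantilized Mean-Field Games with an Application to Up and Down Rounds in Venture Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ranking quantilized mean-field game of Foguen Tchuendom, Firoozi and Breton, start-ups compete for a next round of funding, but that round is never played. We let the selected agents collect a reward and compete again from the states they have reached, and we ask whether the model still determines the selection cutoffs.

For finitely many rounds, equilibria exist and yield $\epsilon$-Nash equilibria of large finite games. With nonnegative rewards and no penalty, the equilibrium is unique. With any positive threshold-based penalty and $n\ge2$ rounds, an open set of positive rewards gives more than $2^{n-1}$ equilibria. These realize every pattern of rising and falling cutoffs in the first $n-1$ rounds. For identical initial states, we determine which asymmetric quadratic penalties with positive shortfall weight give uniqueness at all quantile levels. The target-based penalty is the borderline case for two rounds, and none does so for three or more.

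Finally, we consider the undiscounted threshold-based game with infinitely many rounds, constant parameters and identical initial states. If the normalized penalty $\beta$ exceeds $1$ and the reward is large enough, every infinite set of rounds is the set of record-high cutoffs of some equilibrium. If $0<\beta\le1$, this fails for every nonnegative reward.

## 1. Introduction

Mean-field games (MFGs) [2, 3] replace a game among many small agents by a control problem for one agent and a consistency condition on the population's distribution. How much such a model predicts depends on how many solutions that condition has. In quantilized MFGs, the distribution enters through one of its quantiles [4, 5].

Foguen Tchuendom, Firoozi and Breton [1] use this framework to describe a selection. Agents steer Brownian states at a quadratic cost, and those who finish above the population's $\alpha$-quantile are retained. The *target-based* formulation penalizes the squared distance to this cutoff, and the *threshold-based* formulation penalizes only the squared shortfall. They solve the first explicitly and observe numerically that it approximates the second well. In their application, the retained agents are start-ups that receive further funding.

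In this work, we ask what happens when the retained agents compete again. A later cutoff determines what survival is worth, and hence affects earlier effort. An earlier cutoff determines where the survivors start, and hence affects later effort. We show that, together with the penalty of [1], this feedback can make whole sequences of rising and falling cutoffs self-fulfilling.

The closest related works study a single ranking, with control of the drift [6, 7, 8], the volatility [9] or a stopping time [10]. Our description of best responses through relative entropy follows Bayraktar and Zhang [7]. Elimination tournaments among finitely many players have been studied since Rosen [11]; see [12] for effort that carries over between stages. In the MFGs with absorption of [13] the boundary is exogenous, while the quantile cutoff of [14] belongs to a centralized stopping problem. Multiple and periodic equilibria are known in other MFGs [15, 16, 17]. To our knowledge, the staged quantilized game has not been studied. We also use two classical ideas: counting equilibria by their indices [18] and counting sign changes [19].

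The main results are the following.

- With finitely many rounds, an equilibrium exists, and every equilibrium has the $\epsilon$-Nash property (Theorems 2.3 and 2.4).
- With finitely many rounds, nonnegative rewards and no penalty, the equilibrium is unique (Theorem 3.1).
- Suppose that initial states are identical and shortfalls are penalized. Then uniqueness at all quantile levels holds exactly when there is one round, or when there are two rounds and overshooting is penalized at least as much as falling short (Theorem 4.1).
- For any positive threshold-based penalty, any quantile levels and any initial variance, suitable positive rewards give at least $2^{n-1}+1$ equilibria in $n\ge2$ rounds (Theorem 5.1).
- With infinitely many identical threshold-based rounds, identical initial states and a large reward, every infinite set of record rounds occurs in equilibrium if and only if the normalized penalty $\beta>0$ exceeds $1$ (Theorem 5.3).

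Section 2 sets up the game. Sections 3–5 treat the reward-only, target-based and threshold-based formulations. Section 6 interprets the results for venture investments, and Section 7 concludes.

## 2. Staged Ranking Quantilized Mean-Field Games

### 2.1. $N$-Player Game Model

There are $n$ rounds, each of length $T$. As in [1], agent $i$ has the state
$$dx^i_t=(\gamma_t+bu^i_t)\,dt+\sigma\,dw^i_t,\qquad x^i_0\sim\mathcal N(m_0,\nu^2),$$
where $b,\sigma>0$, $\nu\ge0$ and $\gamma$ is deterministic. The initial states and Brownian motions are independent. Strategies are square integrable and adapted to the filtration that all of them generate.

The cutoff of round $j$ is the sample $\alpha_j$-quantile, $\alpha_j\in(0,1)$, of the states at time $jT$ of the agents still competing. Each of these agents pays
$$\tfrac{\lambda_-}{2}(z^-)^2+\tfrac{\lambda_+}{2}(z^+)^2,\qquad \lambda_\pm\ge0,$$
where $z$ is its state minus the cutoff. If $z<0$, the agent leaves. Otherwise it receives a reward $R_j\in\mathbb R$ and continues. While competing, it also pays $\frac r2(u^i_t)^2$ per unit time, with $r>0$.

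The target-based formulation is $\lambda_+=\lambda_->0$, and the threshold-based formulation is $\lambda_+=0<\lambda_-$. For $n=1$ and $R_1=0$, these are the games of [1].

We measure time in rounds and costs in units of $r\sigma^2/b^2$, and we set $X_t=(x_{tT}-m_0-\int_0^{tT}\gamma_s\,ds)/(\sigma\sqrt T)$. Then $dX_t=a_t\,dt+dW_t$, and the running cost is $a_t^2/2$. The penalty and rewards become
$$g(z)=\frac{\beta_-}{2}(z^-)^2+\frac{\beta_+}{2}(z^+)^2,\qquad \beta_\pm=\frac{b^2\lambda_\pm T}{r},\qquad \rho_j=\frac{b^2R_j}{r\sigma^2}.$$

The law $\mu$ of $X_0$ is a centered Gaussian, equal to $\delta_0$ when $\nu=0$. We write $\mathbb W_x$ and $\mathbb W_\mu$ for Wiener measure with the indicated start, and also for the corresponding expectations. We put $\mathbb W=\mathbb W_0$. The density of $\mathcal N(0,t)$ is $\varphi_t$, and $\varphi=\varphi_1$.

### 2.2. Limiting Model

*(i) Stochastic Control Problem.* Fix cutoffs $q\in\mathbb R^n$. Let $\tau$ be the first $j\le n$ with $X_j<q_j$, and let $\tau=n+1$ if there is none. The representative agent minimizes
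$$J(a;q)=\mathbb E\Big[\frac12\int_0^{\tau\wedge n}a_t^2\,dt+\Gamma\Big],\qquad \Gamma=\sum_{j\le\tau\wedge n}g(X_j-q_j)-\sum_{j<\tau}\rho_j .$$
Controls are square-integrable progressive processes on any filtered space carrying $X_0$ and $W$.

*(ii) Quantilized Mean-Field Consistency Condition.* We call $q$ an *equilibrium* if, under an optimal control, $\mathbb P(\tau=j\mid\tau\ge j)=\alpha_j$ for all $j\le n$. With $\alpha_{n+1}=1$, this reads
$$\mathbb P(\tau=j)=p_j:=\alpha_j\prod_{i<j}(1-\alpha_i),\qquad 1\le j\le n+1. \tag{2.1}$$

Put $q_0=0$. Round $j$ is an *up round* if $q_j>q_{j-1}$, a *down round* if $q_j<q_{j-1}$, and a *record* if $q_j>\max_{0\le i<j}q_i$.

We use Föllmer's representation of the relative entropy $\mathcal H$ (see [20]). The law $P$ of a controlled state satisfies $\mathcal H(P|\mathbb W_\mu)\le\frac12\mathbb E\int a_t^2dt$. Every $P$ with initial law $\mu$ and finite entropy is attained by a control with equality. This applies to stopped paths by setting $a=0$ after the exit.

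Define $\psi_n=1$ and, backward in $j$,
$$h_j(x)=e^{-g(x-q_j)}\big(\mathbf 1_{\{x<q_j\}}+e^{\rho_j}\psi_j(x)\mathbf 1_{\{x\ge q_j\}}\big),\qquad \psi_{j-1}=\varphi*h_j. \tag{2.2}$$

**Proposition 2.1.** *The optimal law of the stopped state is unique and equals $P^*=e^{-\Gamma}\psi_0(X_0)^{-1}\,\mathbb W_\mu$. It is generated by the feedback*
$$a^*(t,x)=\partial_x\log(\varphi_{j-t}*h_j)(x),\qquad j-1\le t<j. \tag{2.3}$$

*Proof.* The Markov property gives $\psi_0(x)=\mathbb W_x[e^{-\Gamma}]$. Jensen's inequality and $g\ge0$ give
$$e^{-C(1+x^2)}\le\psi_j(x)\le C. \tag{2.4}$$
For a control with stopped law $P$,
$$J(a;q)\ge\mathcal H(P|\mathbb W_\mu)+\mathbb E^P[\Gamma]=\mathcal H(P|P^*)-\int\log\psi_0\,d\mu. \tag{2.5}$$
Hence $P^*$ is the unique optimal law. During round $j$ it is the Doob transform of Brownian motion by $h_j$, whose drift is (2.3). This drift is locally Lipschitz on $[j-1,j)\times\mathbb R$, so the solution is strong. ∎

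Under $P^*$, the law of $X_j$ given $\tau\ge j$ has a positive density. Thus (2.1) says exactly that $q_j$ is its $\alpha_j$-quantile.

For $1\le j\le n+1$, let
$$Z_j(q)=\mathbb W\Big[\exp\Big(-\sum_{k\le j\wedge n}g(X_k-q_k)\Big);\ \tau=j\Big],$$
and put $L_j=\log(Z_j/Z_{j+1})$ for $j\le n$. Then
$$\log\frac{P^*(\tau=j\mid X_0=x)}{P^*(\tau=j+1\mid X_0=x)}=L_j(q-x\mathbf 1)-\rho_j. \tag{2.6}$$
The equilibria are the zeros of the continuous map $F:\mathbb R^n\to\mathbb R^n$ given by
$$F_j(q)=\log\frac{P^*(\tau=j)}{P^*(\tau=j+1)}-\log\frac{p_j}{p_{j+1}}.$$
When $\nu=0$, this is simply $F_j=L_j-\rho_j-\log(p_j/p_{j+1})$.

### 2.3. Existence of Equilibria

In the variables $z_k=x_k-q_k$ and $\Delta_k=q_k-q_{k-1}$, with $z_0=0$, we have
$$Z_j=(2\pi)^{-(j\wedge n)/2}\int_{O_j}e^{-\mathcal E_j}dz,\qquad \mathcal E_j=\sum_{k\le j\wedge n}\Big[\frac12(z_k-z_{k-1}+\Delta_k)^2+g(z_k)\Big].$$
Here $O_j$ is the orthant where $z_k\ge0$ for $k<j$ and, if $j\le n$, $z_j\le0$. Set
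$$A_j(q)=\min_{O_j}\mathcal E_j,\qquad \Lambda_j=A_{j+1}-A_j .$$
Thus $A_j$ is the least cost of the outcome $\tau=j$ without noise or rewards. It is positively homogeneous of degree two and continuous in $(q,\beta_\pm)$. Since the minimizer is unique, $A_j$ is $C^1$ in $q$ by the envelope theorem.

Let $x^j\in\mathbb R^n$ be the minimizing path, held constant after round $j$. Let $\bar x^j_k$ be the mean of $X_{k\wedge j}$ under $P^*$, given $X_0=0$ and $\tau=j$. The orthants do not depend on $q$, so
$$-\partial_{\Delta_k}\log Z_j=\bar x^j_k-\bar x^j_{k-1},\qquad \partial_{\Delta_k}A_j=x^j_k-x^j_{k-1}.$$
The map $q\mapsto\Delta$ has determinant one. Taking partial sums of columns therefore gives
$$\det\nabla L=\det\big(\bar x^{j+1}_k-\bar x^j_k\big)_{j,k\le n},\qquad \det\nabla\Lambda=\det\big(x^{j+1}_k-x^j_k\big)_{j,k\le n}. \tag{2.7}$$

**Lemma 2.2.** *(i) We have $|\log Z_j(q)+A_j(q)|\le C\log(2+|q|)$, uniformly for bounded $\beta_\pm$. (ii) If $\Lambda(q)=0$, then $q=0$.*

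*Proof.* (i) The function $\mathcal E_j$ is strongly convex in $z$ and has a Lipschitz gradient, with constants independent of $q$. Comparison with $z=0$ shows that its minimizer satisfies $|z^*|+|\nabla_z\mathcal E_j(z^*)|\le C|q|$. Hence $\mathcal E_j\ge A_j+c|z-z^*|^2$ on $O_j$. Also $\mathcal E_j\le A_j+C$ on a cube in $O_j$ with vertex $z^*$ and side $1/(1+|q|)$. Integrating gives both bounds.

(ii) We use induction on $n$. The function $\mathcal E_n=\mathcal E_{n+1}$ has a unique minimizer on the convex set $O_n\cup O_{n+1}$, where $z_n$ is unconstrained. Since $A_n=A_{n+1}$, this minimizer lies in both orthants, so $z_n=0$. Stationarity in $z_n$ gives $q_n=x_n=x_{n-1}$, which settles $n=1$.

The last summand of $\mathcal E_n$ and its gradient vanish at the minimizer. Therefore $(x_1,\dots,x_{n-1})$ is the cheapest way to survive the first $n-1$ rounds, and its cost is $A_n=A_{n-1}$. By induction $q_1=\dots=q_{n-1}=0$. That path is then zero, and $q_n=0$. ∎

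Below, $\deg$ denotes the Brouwer degree [21].

**Theorem 2.3.** *(i) The zeros of $F$ form a bounded set, and $F$ has degree $1$ on every open ball containing them. In particular, an equilibrium exists.*

*(ii) Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\bar\rho\notin\Lambda(\partial\Omega)$. For the rewards $\rho=K^2\bar\rho$ with $K$ large enough, $\deg(F,K\Omega,0)=\deg(\Lambda,\Omega,\bar\rho)$.*

*Proof.* Consider a sequence of games, indexed by $K\to\infty$, with fixed levels, bounded $\nu$, convergent $\beta_\pm$ and $\rho^K/K^2\to\bar\rho$. We claim that
$$\text{if } q^K\text{ are equilibria and } q^K/K\to\bar q,\text{ then }\Lambda(\bar q)=\bar\rho. \tag{2.8}$$
By Lemma 2.2(i), the right side of (2.6), divided by $K^2$, tends to $\Lambda_j(\bar q)-\bar\rho_j$ locally uniformly in $x$. If this limit were nonzero, then $P^*(\tau=j)$ or $P^*(\tau=j+1)$ would tend to zero. This contradicts (2.1).

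(i) Multiply $\nu$ and $\beta_\pm$ by a common factor in $[0,1]$. The zeros stay bounded along this homotopy. Otherwise (2.8), with $K=|q^K|$ and $\bar\rho=0$, would contradict Lemma 2.2(ii). So we may assume $\nu=\beta_\pm=0$.

Then $Z_j=\mathbb W(\tau=j)$, and $F=0$ prescribes this probability vector. It determines $q_1,\dots,q_n$ successively, so there is exactly one zero. The map $L$ is the composition
$$q\mapsto(Z_j)_{j\le n}\mapsto(\log(Z_j/Z_{n+1}))_{j\le n}\mapsto L .$$
The three Jacobians are, respectively, triangular with positive diagonal, positive definite, and unipotent. Hence the degree is $1$.

(ii) Multiply $\nu$ by a factor in $[0,1]$. By (2.8), for large $K$ no zero lies on $K\partial\Omega$ along this homotopy. At $\nu=0$, Lemma 2.2(i) gives $K^{-2}F(K\,\cdot)\to\Lambda-\bar\rho$ uniformly on $\overline\Omega$. ∎

### 2.4. $\epsilon$-Nash Property

Discontinuous rewards can destroy the $\epsilon$-Nash property in other contests [10]. Here they do not.

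**Theorem 2.4.** *Let $q$ be an equilibrium, and let all $N$ agents use the feedback (2.3). Then the sample cutoffs $q^N$ converge to $q$ in probability. Moreover, no agent can gain more than $\epsilon_N$ by deviating, where $\epsilon_N\to0$.*

*Proof.* An eliminated agent's path is irrelevant, so let the feedback run until time $n$. The paths are then i.i.d. By (2.4), each transition density is at most $Ce^{Cx^2}\varphi(y-x)$. Hence the states at integer times have all moments, and the control is square integrable.

Let agent 1 use any strategy. Suppose that the first $j-1$ sample cutoffs are within $\varepsilon$ of their limits. Then the participants in round $j$ differ from $\{i:X^i_k\ge q_k\text{ for }k<j\}$ only by agent 1 and by agents with $|X^i_k-q_k|\le\varepsilon$ for some $k<j$. Induction, the law of large numbers and positivity of the densities give $q^N\to q$ in probability, uniformly over the strategy of agent 1.

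For large $N$, at least $cN$ other agents lie weakly on each side of $q^N_j$. Thus $|q^N_j|^p\le(cN)^{-1}\sum_{i\ge2}|X^i_j|^p$, and the convergence holds in every $L^p$. By uniform integrability, the cost of agent 1 without deviation tends to $J(a^*;q)$.

Now take a profitable deviation $a$, and set it to zero after the agent's exit round $\tau^N$. Then $\mathbb E\int a_t^2dt\le C$, so the law $P$ of $X^1$ has bounded entropy and bounded second moments. The inequality
$$P(E)\le\frac{\mathcal H(P|\mathbb W_\mu)+\log2}{\log(1/\mathbb W_\mu(E))}$$
shows that $X^1_j$ is uniformly unlikely to be close to $q_j$. Hence $\mathbb P(\tau^N\ne\tau)\to0$ uniformly.

Compare the $N$-player cost with $J(a;q)$. The latter charges no more effort. The rewards, and the penalties of rounds $j\le\tau\wedge\tau^N$, differ by $o(1)$ in mean. Penalties paid only in the $N$-player game are nonnegative.

Penalties paid only in $J$ occur on the events $\{\tau^N=k<\tau\}$. There $q_k\le X^1_k<q^N_k$, and $X^1$ is Brownian after time $k$. These penalties are bounded in $L^2$ and supported on an event of vanishing probability.

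The deviation therefore costs at least $J(a;q)-o(1)\ge J(a^*;q)-o(1)$, uniformly in $a$. ∎

## 3. Reward-Only Formulation

We first show that elimination and rewards alone do not create multiplicity.

**Theorem 3.1.** *If $\beta_\pm=0$ and all $\rho_j\ge0$, the equilibrium is unique for every $n$, every $\nu\ge0$ and all quantile levels.*

*Proof.* A *word* of a function $f$ is an alternating sequence of signs $(s_1,\dots,s_k)$, possibly empty, such that $s_if(y_i)>0$ for some $y_1<\dots<y_k$. Let $\mathcal S(f)$ be the set of its words. For bounded measurable $f$, Gaussian convolution does not increase the number of sign changes. If that number is finite and unchanged, the order of the signs is preserved [19, Ch. 5, Thm. 3.1]. Thus
$$\mathcal S(\varphi*f)\subset\mathcal S(f). \tag{3.1}$$

*(i) Forward Recursion.* Let $q$ and $\tilde q$ be equilibria, and mark the objects of the second with a tilde. Put $\eta=\mu/\psi_0$. By (2.1),
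$$\mathbb W_\eta(\tau=j)=p_je^{-\rho_1-\dots-\rho_{j-1}}.$$
Hence the masses $c_j=\mathbb W_\eta(\tau>j)$, $0\le j\le n$, are the same for both equilibria. As in the discretized inverse first-passage problem (compare [22]), the tails $G_j(x)=\mathbb W_\eta(\tau>j,X_j>x)$ satisfy
$$G_j=\min(\varphi*G_{j-1},c_j).$$
Here $\varphi*G_{j-1}$ is strictly decreasing and equals $c_j$ at $q_j$. With $D_j=G_j-\tilde G_j$, (3.1) gives $\mathcal S(D_j)\subset\mathcal S(D_{j-1})$.

*(ii) Backward Recursion.* Put $f_j=\tilde\psi_j-\psi_j$. We claim that $\mathcal S(f_j)\subset\mathcal S(D_j)$, and that the words of $f_j$ have length at most $n-j$. This is trivial for $j=n$. Assume it for some $j\ge1$.

Suppose that $q_j>\tilde q_j$. By (2.2), the function $\tilde h_j-h_j$ vanishes below $\tilde q_j$. It equals $e^{\rho_j}\tilde\psi_j-1\ge0$ on $[\tilde q_j,q_j)$ and $e^{\rho_j}f_j$ on $[q_j,\infty)$. Each of its words is therefore a word of $f_j$, possibly preceded by $+$.

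On the other hand, $D_j$ vanishes up to $\tilde q_j$ and is positive on $(\tilde q_j,q_j]$. So any word of $D_j$ that does not begin with $+$ remains a word when preceded by $+$. Hence $\mathcal S(\tilde h_j-h_j)\subset\mathcal S(D_j)$.

The case $q_j<\tilde q_j$ is symmetric, and the case of equality is immediate. Applying (3.1) and step (i) proves the claim for $j-1$.

*(iii) Conclusion.* The signed measure $\eta-\tilde\eta=f_0\,\mu/(\psi_0\tilde\psi_0)$ has total mass zero and tail function $D_0$. Suppose that $D_0$ has a word of length $k\ge1$. Its $k$ points cut the line into $k+1$ intervals whose masses alternate in sign. Thus $f_0$ has a word of length $k+1$, and by (ii) so does $D_0$.

Repeating this contradicts the bound on the length of the words of $f_0$. Hence $D_0=0$. It follows that every $D_j$ vanishes, and so $q=\tilde q$. ∎

## 4. Target-Based Formulation

The next result locates the target-based penalty within the asymmetric family.

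**Theorem 4.1.** *Let $\nu=0$ and $\beta_->0$, and fix any rewards. The equilibrium is unique for every choice of $(\alpha_1,\dots,\alpha_n)$ if and only if*
$$n=1,\qquad\text{or}\qquad n=2\ \text{ and }\ \beta_+\ge\beta_- .$$

*Proof.* As the levels vary, $(\log(p_j/p_{j+1}))_j$ ranges over $\mathbb R^n$. The stated uniqueness is therefore equivalent to injectivity of $L$, which does not involve the rewards.

If $\det\nabla L>0$ everywhere, each zero of $F$ has index $1$, and Theorem 2.3(i) gives uniqueness. Suppose instead that $\det\nabla\Lambda(\bar q)<0$ at some point. Apply Theorem 2.3(ii) to a small ball around $\bar q$, with $\bar\rho=\Lambda(\bar q)$. This gives a region of degree $-1$, and hence zeros both inside and outside it. So $L$ is not injective. It remains to compute the determinants (2.7).

*(i) One Round.* Here $L'=\bar x^2_1-\bar x^1_1>0$.

*(ii) Two Rounds with $\beta_+\ge\beta_-$.* Put $d_{jk}=\bar x^{j+1}_k-\bar x^j_k$, so that $d_{11},d_{22}>0$. Given $\tau\ge2$ and $X_2=y$, the density of $X_1$ is proportional to
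$$\exp\Big(-\frac{x^2}2-\frac{\beta_+}2(x-q_1)^2-\frac{(y-x)^2}2\Big)\mathbf 1_{\{x\ge q_1\}}. \tag{4.1}$$
The derivative of its mean with respect to $y$ is its variance. Truncating a Gaussian to a half-line reduces its variance, so this derivative lies in $(0,1/(2+\beta_+)]$. Since $X_2<q_2$ on $\{\tau=2\}$ and $X_2\ge q_2$ on $\{\tau=3\}$,
$$0<d_{21}\le d_{22}/(2+\beta_+).$$

Integrate the $x$-derivative of (4.1) over $(q_1,\infty)$, and then average over $y$ given $\tau=2$. The sign of the boundary term gives
$$\bar x^2_2-\bar x^2_1<q_1+(1+\beta_+)(\bar x^2_1-q_1).$$
The same calculation on $(-\infty,q_1)$, for the law of $X_1$ given $\tau=1$, gives
$$q_1<(1+\beta_-)(q_1-\bar x^1_1)\le(1+\beta_+)(q_1-\bar x^1_1).$$
Together these yield $\bar x^2_2-\bar x^2_1<(1+\beta_+)d_{11}$, that is, $d_{12}<(2+\beta_+)d_{11}$. Hence $d_{12}d_{21}<d_{11}d_{22}$.

*(iii) Two Rounds with $\beta_+<\beta_-$.* Take $q_1=1$ and $q_2$ large. Then $x^1_1=x^1_2=\beta_-/(1+\beta_-)$. For $j=2,3$, the first constraint is inactive, so $(2+\beta_+)x^j_1=\beta_++x^j_2$. Also $x^2_2<q_2=x^3_2$. Substitution in (2.7) gives
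$$\det\nabla\Lambda=\frac{x^3_2-x^2_2}{2+\beta_+}\cdot\frac{\beta_+-\beta_-}{1+\beta_-}<0 .$$

*(iv) Three Rounds with $\beta_+\ge\beta_-$.* Take $q=(0,-1,\beta_++\beta_+/\beta_-)$, and define $y>0$ by $((2+\beta_+)^2-1)y=\beta_+/\beta_-$. The paths
$$x^1=(0,0,0),\quad x^2=(0,-1,-1),\quad x^3=(0,0,\beta_+),\quad x^4=(y,(2+\beta_+)y,q_3)$$
satisfy the Karush–Kuhn–Tucker conditions of their convex problems. By (2.7), $\det\nabla\Lambda=-\beta_+y<0$.

*(v) Adding a Round.* Suppose that $\det\nabla\Lambda(q)<0$ for $n$ rounds. Use the $n+1$ cutoffs $(s,s+q_1,\dots,s+q_n)$, where $s>\max(0,\max_jx^j_1)$.

For the outcome $j+1\ge2$, the minimizer is $(s,s\mathbf 1+x^j)$, because the derivative in the first coordinate there is $s-x^j_1>0$. For the outcome $1$, the first coordinate is $s\beta_-/(1+\beta_-)$. The new matrix in (2.7) thus has first column $(s/(1+\beta_-),0,\dots,0)^\top$, and the complementary minor is the old determinant. The determinant stays negative.

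Together with (iii) and (iv), this covers every $n\ge3$. ∎

By (2.6), step (i) gives uniqueness in one round for every $\nu\ge0$. Multiplicity therefore requires at least two rounds.

## 5. Threshold-Based Formulation

In this section, $\beta_+=0$ and $\beta_-=\beta>0$. The weight $Z_j$ of leaving in round $j$ now tends to zero both as $q_j\to-\infty$ and as $q_j\to+\infty$. A low cutoff makes leaving difficult, and a high cutoff makes it expensive. We show that either possibility can be chosen, round after round.

### 5.1. Finitely Many Rounds

**Theorem 5.1.** *Fix $n\ge2$, $\beta>0$, $\nu\ge0$ and any quantile levels. There is a nonempty open set of rewards in $(0,\infty)^n$ for which the game has at least $2^{n-1}+1$ equilibria. For each such reward vector, every assignment of "up" or "down" to rounds $1,\dots,n-1$ occurs in an equilibrium.*

*Proof.* For $j\le n$, the cost $A_j$ depends only on $q_1,\dots,q_j$. When $q_1=\dots=q_{j-1}=0$, direct minimization gives
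$$A_j=\frac{q_j^2}2\quad(q_j\le0),\qquad A_j=\omega_jq_j^2\quad(q_j\ge0),\qquad \omega_j=\frac{\beta}{2(1+j\beta)}<\frac12 .$$
Fix $c>1$ with $\omega_nc^2>1$. For $M>c$ and signs $s\in\{\pm1\}^n$ with $s_n=1$, consider the disjoint boxes
$$\Omega_s=\{q:\ M^j<s_jq_j<cM^j\ \text{ for }1\le j\le n\}.$$

By homogeneity and continuity, uniformly on $\overline\Omega_s$ as $M\to\infty$,
$$M^{-2j}A_j(q)=A_j(0,\dots,0,M^{-j}q_j)+o(1).$$
Put $\Theta_j=A_j-M^{2j}$. For large $M$, this function is negative on the face $s_jq_j=M^j$ and positive on the face $s_jq_j=cM^j$. A linear homotopy to a diagonal affine map gives $\deg(\Theta,\Omega_s,0)=\prod_js_j$.

If the first $n-1$ constraints are ignored, the minimizers for the outcomes $n$ and $n+1$ are straight lines. Their slopes are $\beta q_n/(1+n\beta)$ and $q_n/n$. For large $M$, both slopes exceed $cM^{n-1}$, so those constraints hold. Consequently, on $\overline\Omega_s$,
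$$A_{n+1}=\frac{q_n^2}{2n}=\Big(1+\frac1{n\beta}\Big)A_n .$$

Fix such an $M$, and choose
$$\bar\rho_j=M^{2j+2}-M^{2j}\quad(j<n),\qquad \bar\rho_n=\frac{M^{2n}}{n\beta}.$$
These rewards do not depend on $s$. On $\overline\Omega_s$ we have $\Lambda_j-\bar\rho_j=\Theta_{j+1}-\Theta_j$ for $j<n$, and $\Lambda_n-\bar\rho_n=\Theta_n/(n\beta)$. By Theorem 2.3(ii), for $\rho=K^2\bar\rho$ with $K$ large,
$$\deg(F,K\Omega_s,0)=(-1)^{n-1}\prod_js_j .$$
The same holds for all nearby rewards.

Each of the $2^{n-1}$ boxes therefore contains an equilibrium. In it $|q_j|>|q_{j-1}|$, so $q_j-q_{j-1}$ has the sign $s_j$. The degrees of the boxes sum to zero, whereas the total degree is $1$. Hence there is a further equilibrium. ∎

### 5.2. Infinitely Many Rounds

The rewards in Theorem 5.1 vary from round to round. We now let the competition continue indefinitely, with $\alpha_j=\alpha$, $\rho_j=\rho\ge0$ and $\nu=0$.

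Controls are square integrable on bounded intervals. The cost is $J_\infty=\limsup_nJ_n$, where $J_n$ is the expected cost of the first $n$ rounds. A sequence $q$ is an equilibrium if some control has finite, minimal cost and satisfies $\mathbb P(\tau=j)=\alpha(1-\alpha)^{j-1}$ for all $j$.

Put
$$\theta=(1-\alpha)e^{-\rho}=e^{-\ell},\qquad S_j=\mathbb W(\tau>j).$$
Let $\phi_j$ be the density of $X_j$ on $\{\tau\ge j\}$ under $\mathbb W$, so that
$$Z_j=\int_0^\infty\phi_j(q_j-z)e^{-\beta z^2/2}\,dz. \tag{5.1}$$

**Lemma 5.2.** *Every equilibrium satisfies $Z_{j+1}=\theta Z_j$ for all $j$. Conversely, if $Z_j=\theta^j$ for all $j$ and $S_n\le C\theta^n$ for infinitely many $n$, then $q$ is an equilibrium with cost $\log(\alpha/\theta)$.*

*Proof.* On $\{\tau<\infty\}$ we have $\Gamma=g(X_\tau-q_\tau)-(\tau-1)\rho$. Let $P$ be the stopped law in an equilibrium. Passing to its Föllmer drift does not increase any $J_n$, so we may assume that effort costs equal entropies.

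Fix $k$. On $\{\tau\le k\}$, replace $P$ by the multiple of $e^{-\Gamma}\mathbb W$ with the same mass, and leave $P$ unchanged elsewhere. This lowers every $J_n$ with $n\ge k$ by the same amount. That amount is $P(\tau\le k)$ times the relative entropy between the two conditional laws, and by optimality it vanishes. Thus $\alpha(1-\alpha)^{j-1}$ is proportional to $e^{(j-1)\rho}Z_j$, as claimed.

Conversely, $\sum_je^{(j-1)\rho}\theta^j=\theta/\alpha$. Hence $P^*=(\alpha/\theta)e^{-\Gamma}\mathbf 1_{\{\tau<\infty\}}\mathbb W$ is a probability measure with the required law of $\tau$. Its entropy is $\log(\alpha/\theta)-\mathbb E^*[\Gamma]$, which is finite because $g\ge0$ and $\mathbb E^*[\tau]<\infty$. Its Föllmer drift therefore has $J_\infty\le\log(\alpha/\theta)$.

For an arbitrary control, (2.5) gives
$$J_n\ge-\log\Big(\sum_{j\le n}e^{(j-1)\rho}Z_j+e^{n\rho}S_n\Big). \tag{5.2}$$
Along the given values of $n$, we have $e^{n\rho}S_n\le C(1-\alpha)^n$. So the right side tends to $\log(\alpha/\theta)$ along them. ∎

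**Theorem 5.3.** *In the game of this subsection, the following hold.*

*(i) If $\beta>1$, there is $\theta_0(\beta)>0$ with the following property. Whenever $\theta\le\theta_0(\beta)$, every infinite set $\mathcal R\subset\{1,2,\dots\}$ is the set of records of an equilibrium in which all other rounds are down rounds.*

*(ii) If $0<\beta\le1$, then for every $\theta\in(0,1)$ there is $m_*$ such that any equilibrium with a record has one in its first $m_*$ rounds.*

*Proof of (i).* Fix $1/\beta<\delta'<\delta<1$. All sufficiently small $\theta$ satisfy
$$\theta^{1-\delta}<\tfrac12e^{-\beta/2}\varphi(5),\qquad \theta^{\beta\delta'-1}\le\tfrac12e^{-\beta/2},\qquad 27\sqrt{2(\beta+1)\ell}\le\theta^{\delta'-\delta}. \tag{5.3}$$

We choose the cutoffs successively so that $Z_j=\theta^j$. At each $k\in\mathcal R\cup\{0\}$, we maintain
$$\text{(a)}\ \ q_k-q_i\ge4(k-i)\ \text{ for }0\le i<k,\qquad\text{(b)}\ \ S_k\ge\theta^{k+\delta}.$$
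Both hold at $k=0$. Assume them at $k$, and let $k+m$ be the next element of $\mathcal R$.

Write $I_j=\mathbb W(\tau>j,\ X_j\le q_j+1)$. We shall use that a standard Brownian motion $B$ satisfies
$$\mathbb P(B_l\le2l\text{ for all integers }l\ge1)\ge1-\tfrac12\sum_{l\ge1}e^{-2l}>0.9. \tag{5.4}$$

*Step 1: Survivors of a Record.* We claim that
$$I_k\ge S_k/2,\qquad S_k\le e^{\beta/2}\theta^k. \tag{5.5}$$
This is clear for $k=0$. For $k\ge1$, let $\kappa(y,x)$ be the density of $X_k$ on $\{\tau\ge k\}$ under $\mathbb W_y$. It is a composition of Gaussian kernels over half-lines, so it is totally positive of order two [19]. In particular, $\kappa(y,x+1)/\kappa(y,x)$ is nondecreasing in $y$. Hence
$$\frac{\phi_k(x+1)}{\phi_k(x)}\le\frac{\hat\phi(x+1)}{\hat\phi(x)},\qquad\text{where }\ \hat\phi(x)=\int_0^\infty e^{-y}\kappa(y,x)\,dy .$$
Time reversal and the Cameron–Martin formula give
$$\hat\phi(x)=e^{k/2-x}\,\mathbb P\big(B_l\le x-q_{k-l}-l\ \text{ for }1\le l\le k\big).$$

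For $x\ge q_k-1$, property (a) gives $x-q_{k-l}-l\ge2l$. By (5.4), for such $x$,
$$\phi_k(x+1)\le\frac{e^{-1}}{0.9}\,\phi_k(x)\le\frac12\phi_k(x).$$
Integrating over $[q_k,\infty)$ gives the first claim. Integrating over $[q_k-1,\infty)$ gives $S_k\le\int_{q_k-1}^{q_k}\phi_k\le e^{\beta/2}Z_k$, which is the second.

*Step 2: Down Rounds.* Let $k<j<k+m$, and assume that $I_{j-1}\ge\frac12\theta^{j-1+\delta}$. For $j=k+1$, this follows from (b) and (5.5).

At the trial value $q_j=q_{j-1}-2$, consider steps from $[q_{j-1},q_{j-1}+1]$ to $[q_j-1,q_j]$. They give
$$Z_j\ge e^{-\beta/2}\varphi(4)I_{j-1}>\theta^j$$
by (5.3). Since $Z_j$ is continuous in $q_j$ and vanishes at $-\infty$, some $q_j<q_{j-1}-2$ gives $Z_j=\theta^j$.

The density $\phi_j$ is a mixture of Gaussians centered in $[q_{j-1},\infty)$. It is therefore nondecreasing up to $q_j+1$. By (5.1),
$$\theta^j\le\sqrt{\pi/(2\beta)}\,\phi_j(q_j)\le2I_j,$$
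so the assumption passes to the next round.

*Step 3: The Next Record.* Let $j=k+m$, and try $q_j=q_k+4m$. Consider the paths counted in $I_k$ that satisfy $X_{k+i}\in[q_k+4i-1,\,q_k+4i]$ for $1\le i\le m$. They survive the down rounds, and their steps have size at most $5$. Hence
$$Z_j\ge e^{-\beta/2}\varphi(5)^mI_k>\theta^{(1-\delta)m+k+\delta}\ge\theta^j .$$
Since $Z_j$ also vanishes at $+\infty$, some $q_j>q_k+4m$ gives $Z_j=\theta^j$. Property (a) holds at $j$, and in particular $j$ is a record.

*Step 4: The Surviving Mass.* It remains to prove (b) at $j=k+m$. Let $\eta$ be the law of $X_k$ on $\{\tau>k\}$ under $\mathbb W$; it has mass $S_k$. Define
$$U(d)=\mathbb E\big[e^{-\beta(d-B_m)^2/2};B_m<d\big],\qquad V(d)=\mathbb P(B_m\ge d).$$
Then
$$Z_j\le\int U(q_j-y)\,\eta(dy),\qquad S_j\ge0.9\int V(q_j-y)\,\eta(dy). \tag{5.6}$$
The first inequality drops the intermediate constraints. For the second, a path starting at $y\ge q_k$ survives the down rounds with probability at least $0.9$, by Step 2 and (5.4). This event and $\{B_m\ge q_j-y\}$ are increasing in the independent increments. They are therefore positively correlated, by Harris's inequality.

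Put $v=\sqrt{2(\beta+1/m)\delta'\ell}\ge1$. The ratio
$$\frac{U(d)}{V(d)}=\frac{\int_0^\infty e^{zd/m-(\beta+1/m)z^2/2}\,dz}{\int_0^\infty e^{-zd/m-z^2/(2m)}\,dz}$$
is increasing in $d$. At $d=vm$, its numerator is at most $\sqrt{2\pi}\,\theta^{-\delta'}$ and its denominator is at least $e^{-3/2}/v$. Thus $U(d)\le12v\theta^{-\delta'}V(d)$ for $d\le vm$. For $d\ge vm$, a Gaussian integral gives
$$U(d)\le\exp\Big(-\frac{\beta d^2}{2(1+\beta m)}\Big)\le\theta^{\beta\delta'm}.$$

Combining these bounds with (5.5) and (5.6), we obtain
$$\theta^j=Z_j\le\frac{12}{0.9}\,v\,\theta^{-\delta'}S_j+e^{\beta/2}\theta^{k+\beta\delta'm}.$$
By the second condition in (5.3), the last term is at most $\theta^j/2$ for every $m\ge1$. By the third condition,
$$\theta^j\le27v\theta^{-\delta'}S_j\le\theta^{-\delta}S_j,$$
which is (b).

The construction therefore continues indefinitely. Since (5.5) holds on the infinite set $\mathcal R$, Lemma 5.2 shows that $q$ is an equilibrium. ∎

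*Proof of (ii).* Suppose that there are equilibria whose first record occurs in round $m$, for a sequence $m\to\infty$. Thus $q_i\le0<q_m$ for $i<m$.

Write $\phi_m=\varphi_m\chi$. Here $\chi(x)$ is the probability that a Brownian bridge from $0$ to $x$ over $[0,m]$ meets the first $m-1$ cutoffs. This function is nondecreasing, and it is log-concave by Prékopa's theorem.

Some cyclic shift of the increments of a bridge from $0$ to $0$ has nonnegative partial sums, so $\chi(0)\ge1/m$. The same argument with $m-1$ steps gives $\phi_{m-1}(y)\ge\varphi_{m-1}(y)/(m-1)$ for $y\ge0$. Hence
$$\chi(-1)\ge\phi_m(-1)\ge\int_0^1\phi_{m-1}(y)\varphi(1+y)\,dy\ge cm^{-3/2}.$$
By Lemma 5.2 and (5.1),
$$\theta^{m-1}\ge Z_m\ge c\,e^{-\beta/2}m^{-3/2}\varphi_m(q_m+1).$$
It follows that $\liminf q_m/m\ge v:=\sqrt{2\ell}$.

Concavity and $\chi\le1$ give $(\log\chi)'(x)\le C\log m/(x+1)$ for $x>-1$. For each fixed $z\ge0$, therefore,
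$$(\log\phi_m)'(x)\le-v+o(1)\qquad\text{uniformly for }x\ge q_m-z .$$
In particular, for large $m$, $\phi_m$ decreases on $[q_m,\infty)$, so that $\phi_{m+1}\le\phi_m(q_m)$ everywhere. Also $\liminf\phi_m(q_m-z)/\phi_m(q_m)\ge e^{vz}$.

Since $Z_m/Z_{m+1}=e^\ell$, Fatou's lemma and (5.1) give
$$e^\ell\ge\frac{\int_0^\infty e^{vz-\beta z^2/2}\,dz}{\int_0^\infty e^{-\beta z^2/2}\,dz}=2\Phi\big(v/\sqrt\beta\big)\,e^{\ell/\beta},$$
where $\Phi$ is the standard normal distribution function. For $\beta\le1$, the right side is strictly larger than $e^\ell$. This is a contradiction. ∎

If $\mathcal R$ has bounded gaps, (5.5) gives $S_n\le C\theta^n$ for all $n$. By (5.2), the constructed control is then also optimal for the criterion $\liminf_nJ_n$. Under the hypotheses of part (i), there are thus uncountably many equilibria for either criterion.

## 6. Application to Staged Venture Investments

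Interpret the state as a start-up's market value and $R_j$ as the benefit of closing funding round $j$. The cutoff $q_j$ is the lowest valuation that is funded, normalized and measured net of the common support $\gamma$.

Theorem 5.1 shows that an announced funding schedule and announced selection rates need not determine whether this valuation rises or falls. No aggregate shock is involved. By Theorem 2.4, each of these patterns is also an approximate equilibrium for a large finite cohort.

The agreement between the two formulations observed in [1] does not extend to two rounds in general. For $\nu=0$ and the rewards of Theorem 5.1, the target-based game has exactly one equilibrium, while the threshold-based game has at least three. Two of their first cutoffs differ by more than $2KM$, where $K$ can be arbitrarily large. A single target-based solution cannot approximate both.

The nominal parameters of [1] are $T=1$, $b=\sigma=0.5$, $r=0.1$ and $\lambda_-=1$. They give $\beta=2.5$ and $\rho=10R$, so they lie above the transition. With $\delta'=0.5$ and $\delta=0.7$, the conditions (5.3) hold whenever $\ell\ge52$. For identical initial valuations and $\alpha=0.95$, Theorem 5.3(i) therefore applies to every constant reward $R\ge5$.

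In that game, every sequence of up and down rounds with infinitely many up rounds occurs in an equilibrium. By Lemma 5.2, all the equilibria constructed give the start-ups the same expected cost.

## 7. Discussion and Concluding Remarks

With finitely many rounds, neither the shortfall penalty in a single round nor repeated elimination with nonnegative rewards alone produces more than one equilibrium. Their combination can produce exponentially many.

A noise-free calculation suggests why $\beta=1$ is critical. In a single round with stake $s>0$, indifference between winning and losing requires $q^2/(2(1+\beta))=s$. Every participant then bears a net cost of $\beta s$. For $\beta>1$, the prospect of the next round can thus outweigh a present reward of the same size.

The results have the following limits. Theorems 4.1 and 5.3 assume identical initial states. The rewards constructed in Theorem 5.1 are large. Theorem 5.3(ii) restricts the possible patterns but does not assert uniqueness. As in [1], effort may be negative and agents cannot withdraw, and the proofs use both features. Finally, Theorem 2.4 does not identify which of the equilibria are limits of exact $N$-player equilibria.
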